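# Secrecy through Bounties: The Price of Hidden Channels When Eavesdroppers Are Rational

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a primary user that transmits over a Gaussian link at fixed power and knows nothing about the channels through which secondary users overhear it. The secondary users are rational and risk neutral, do not jam, can be rewarded (for instance with spectrum), and value a leaked bit at no more than a known amount $v$. For the one-shot game, we construct a protocol that pays them for predicting the transmitted bits. We bound the leakage to each user in terms of its regret, so that leakage vanishes at every equilibrium. This holds for arbitrary observations if long sealed reports are allowed. A zero-rate control channel suffices for observations made block by block, including adaptive half duplex listening.

For Gaussian eavesdroppers with hidden gains who value each bit at exactly $v$, we prove a matching converse over all codes and interactive protocols with zero-rate control. This determines the least payment for every continuous rate target. In particular, under a payment budget of $\tau$ per channel use, the secrecy capacity is the smaller of $\tau/v$ and the capacity with known gains. Finally, for independent gains with arbitrary priors, we show that a second-price bounty with a reserve rate is an optimal Stackelberg strategy in the same class of protocols.

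**Index Terms.** Cognitive radio, physical layer security, unknown eavesdropper channel, mechanism design, Stackelberg games

## I. Introduction

In a cognitive radio network, the receivers best placed to overhear a primary user (PU) are often secondary users (SUs) who want something from it. Khalil and Ekici [1] showed that such users can turn eavesdropping into a threat and obtain spectrum access in return. Their model differs from the classical wire-tap channel [2], [3] in one basic respect: the eavesdropper belongs to the network and responds to rewards. In this paper, we use this feature to address a central weakness of physical layer security.

The weakness is that a secrecy code must be matched to the eavesdropper's channel, which the transmitter cannot measure. The equilibrium theorems of [1] take the eavesdropper gain $b$ to be common knowledge. A hidden gain is treated there numerically, by averaging the secrecy rate formula over a Rayleigh prior. For a static gain, however, a PU that never learns $b$ cannot keep any positive rate secret, because the eavesdropper may be stronger than the destination. Asking for $b$ does not help if the SU values the data. Testing the SU does not help by itself either, since a strong receiver can add noise and pass as a weak one. We ask whether SUs can be induced to reveal what they hear, and at what price.

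Earlier treatments of unknown eavesdroppers rely on physical assumptions. Compound wire-tap codes [4] protect against the worst channel in a known set, which gives rate zero here. Positive rates are possible with ergodic fading of known law [5] or with an advantage in the number of antennas [6]. The closest result in its aim is that of Tahmasbi, Bloch and Yener [7], who attain the rate that hindsight would allow. Their adversary need not be rational. It must, however, choose from a known finite family of channels, without regard to what it has heard, and its choices must affect a signal that the transmitter monitors.

Incentives have been applied widely in wireless security [8]. For example, Ma and Wang [9] use a modified second-price auction to make half duplex eavesdropping SUs cooperate. Rational parties also appear in secret sharing [10], where proofs of illicit knowledge have been used to deter collusion [11]. In economics, agents who can conceal but not exaggerate a capability go back to Green and Laffont [12], and a general recent treatment is given in [13]. We know of no earlier capacity theorem in which the eavesdropper's knowledge is elicited from the eavesdropper itself.

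We obtain three results for a one-shot game with fixed primary power, no jamming, and risk neutral SUs who value a leaked bit at no more than a known $v$.

First, we give a *bounty protocol* that pays SUs for compressing the transmitted string and shortens the key accordingly. The leakage to any SU that plays a best response vanishes, whatever the other SUs do (Theorem 1). With long sealed reports, nothing is assumed about what the SUs observe. For block-by-block observations, $o(n)$ control bits suffice over $n$ channel uses.

Second, we show that these payments cannot be lowered. Suppose the SUs have Gaussian channels with hidden gains and value each bit at exactly $v$. Let $S(b_i)$ be the secrecy capacity against a known gain $b_i$, and let the target rate $R(b)\le\min_iS(b_i)$ be a continuous function of these capacities. Over all protocols with zero-rate control, the least payment to SU $i$ per channel use is
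$$v\Big[\max_{b_i'}R(b_i',b_{-i})-S(b_i)\Big]^+$$
(Theorem 2). In particular, the known-gain capacity is attainable, and only the strongest SU has to be paid.

Finally, for independent gains, we solve the PU's Stackelberg problem over all such protocols and their Bayesian equilibria (Theorem 3). No regularity condition on the priors is needed.

The tools are classical. We use the logarithmic score [14], the competitive optimality of Shannon codes [15], and privacy amplification [16] with slicing by surprisal, as in [17]. The payment rule follows the pattern of Vickrey [18] and Myerson [19], and summing incentive constraints along chains of types goes back to Rochet [20]. The converse combines a change of measure, in the spirit of [21], with the entropy continuity argument of Polyanskiy and Wu [22].

Section II gives the background and the model. Section III analyzes the bounty protocol. Section IV determines the price of hidden Gaussian gains, and Section V solves the Stackelberg game. Section VI concludes.

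## II. Background

### A. Wire-tap Channel and Privacy Amplification

Logarithms are to base 2, $C(x)=\frac12\log(1+x)$, and $[x]^+=\max\{x,0\}$. The PU sends $X\in\mathbb R^n$ with $\|X\|^2\le nP$. The destination $D$ receives
$$Y=\sqrt a\,X+W,$$
where $W$ is standard Gaussian. As in [1], secondary signals are decoded first and cancelled, so they do not appear in $Y$. We write $C_0=C(aP)$.

There are $N$ SUs, with $N$ fixed, and SU $i$ observes $Z_i$. Each SU knows the law of its own observation, and the primary system does not. In the *Gaussian model*,
$$Z_i=\sqrt{b_i}\,X+W_i,\qquad b_i\in[0,\infty),$$
with independent standard Gaussian noises. Put $S(b)=[C_0-C(bP)]^+$.

We use three known inequalities.

* *Wire-tap inequality* [3]. In the Gaussian model, if $K$ is discrete and $(K,X)$ is independent of the noises, then
$$I(K;Y)-I(K;Z_i)\le nS(b_i).\tag{1}$$
* *Talagrand's inequality* [23]. If the law of a random vector has divergence $d$ nats from the standard Gaussian law, the two can be coupled with mean squared distance at most $2d$.
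* *Hoeffding's inequality* [24]. Take $t$ variables in an interval of length $q$, either independent or sampled without replacement. Their average exceeds its mean by $y$ with probability at most $e^{-2ty^2/q^2}$. The same holds for the lower tail.

We also need a hash function with a short seed, all of whose prefixes extract randomness. The proof is the standard probabilistic one [25].

**Lemma 1.** *Let $m,g\ge1$ be integers and $d=2g+\lceil\log m\rceil$. There is a map $\mathrm{Ext}:\{0,1\}^m\times\{0,1\}^d\to\{0,1\}^m$ with the following property for every $\ell\ge1$. Suppose no value of $J$ has probability above $2^{-\ell-2g}$, and the seed is uniform and independent of $J$. Then the seed and the first $\ell$ output bits are jointly within total variation $2^{-g}$ of uniform.*

*Proof.* By convexity, it suffices to treat $J$ uniform on a set of size $2^{\ell+2g}$. Choose the table of $\mathrm{Ext}$ at random. Fix such a set and an event in $\{0,1\}^{d+\ell}$. By Hoeffding's inequality, the chance that the event's probability exceeds its uniform value by $2^{-g}$ is at most $\exp(-2^{\ell+d+1})$. There are at most $2^{2^{\ell+d}}$ sets and as many events. The total failure probability is at most $\sum_{\ell\ge1}(2/e)^{2^{\ell+d+1}}<1$. ∎

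### B. Game Theory Basics

The primary system is the leader and commits to a protocol.

**Definition 1.** A *protocol* fixes a schedule of noiseless, authenticated control messages. They may be public or private, may come from any party, and may be interleaved with the channel uses. Their transcript is $M$. Each input symbol depends on the PU's private randomness $U$ and on the messages the PU has seen.

At the end, the PU announces a length $L=O(n)$ and forms a key $K\in\{0,1\}^L$ from $(U,M)$. The destination estimates $K$ from $(Y,M)$, with error probability $P_e$. SU $i$ receives a payment $\pi_i\ge0$ determined by $M$. A sequence of protocols has *zero-rate control* if $M$ takes at most $2^c$ values, with $c=o(n)$.

Payments are measured in the SU's utility. In the setting of [1], they can be made by granting airtime later. Remark 2 explains how messages can replace keys in the Gaussian model.

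**Definition 2.** The *view* $V_i$ of SU $i$ consists of $Z_i$, its own coins, the messages it sees, and its payment. Its *leakage* is the security index of [26],
$$\Lambda_i=\mathbb E L-H(K\mid V_i).$$
Its utility is
$$\mathbb E\pi_i+G_i,\qquad 0\le G_i\le v\Lambda_i,\tag{2}$$
where $G_i$ is its expected gain from what it learns. Its *regret* $\rho_i$ is the supremum of the increase in utility that it can obtain by changing its own strategy.

A Nash equilibrium is a profile in which all regrets are zero. The gain $G_i$ may depend on the profile in any way that satisfies (2), and the PU knows only $v$. The SUs of [1] attach no value to what they overhear, which is the case $v=0$.

## III. Cognitive Eavesdropper Bounty Game

### A. Proposed Protocol

Set
$$k=\lceil\sqrt{\log n}\,\rceil,\quad B=\lfloor n/k\rfloor,\quad t=\lceil\sqrt n\,\rceil,\quad g=\lceil n^{1/3}\rceil,\quad \delta=8B,\quad \eta=k^{-1/3}.$$
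Thus $\eta\to0$ and $\delta=O(\eta^3n)$. Throughout, $n$ is large and $\varepsilon_n$ denotes any quantity that is $O(n2^{-g})$. In this section, constants depend only on $a,P,N,v$.

By the channel coding theorem, there are codes of length $k$ with $2^q$ codewords of energy at most $kP$, such that $q\le kC_0$, $q/k\to C_0$, and the error probability $e_k$ tends to zero. Put $m=Bq$.

The PU chooses a *rate rule*, which is a continuous function $R:[0,C_0]^N\to[0,C_0]$ with $R(s)\le\min_is_i$. Let
$$\bar R_i(s_{-i})=\max_{s_i}R(s_i,s_{-i}).$$
The main example is the *second-price rule* with reserve $r\in[0,C_0]$,
$$R(s)=\min\{r,s_1,\dots,s_N\}.\tag{3}$$

**Step 1 (transmission).** The PU draws a uniform string $J=(J_1,\dots,J_B)\in(\{0,1\}^q)^B$ and sends each block with the code above.

**Step 2 (reports).** The SUs report simultaneously. The protocol has two versions.

* *Short reports.* The PU announces a uniformly random set $\mathcal T$ of $t$ blocks. For each $j\in\mathcal T$, an SU submits codeword lengths $\lambda_j:\{0,1\}^q\to\{1,\dots,q+1\}$ with $\sum_\sigma2^{-\lambda_j(\sigma)}\le1$. Its raw score is
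$$x=\frac Bt\sum_{j\in\mathcal T}\lambda_j(J_j).$$
These reports may be public.
* *Long reports.* An SU submits a sealed distribution $Q$ on $\{0,1\}^m$. Its raw score is $x=-\log Q(J)+\omega$, where the PU privately draws $\omega$ uniformly from $[0,1)$.

The *score* is $u=\min\{m,\lfloor x\rfloor\}$, so a low score demonstrates knowledge of $J$. A missing or invalid report is replaced by $\lambda_j\equiv q$ or by the uniform $Q$, and scores $m$. Let $\mathbf u=(u_1,\dots,u_N)$.

**Step 3 (key).** The PU publishes the scores and a check string for $J$, and then a fresh seed. The key is the first
$$L=\big[\lfloor nR(\mathbf u/n)-\Delta\rfloor\big]^+$$
bits of $\mathrm{Ext}(J,\text{seed})$, where $\Delta$ is defined below.

**Step 4 (bounty).** With $\theta_i=n\bar R_i(\mathbf u_{-i}/n)$, SU $i$ is paid
$$\pi_i=(v+\eta)[\theta_i-u_i]^++\eta^2(m-u_i).\tag{4}$$

The check string is the color of $J$ in a coloring that separates any two strings differing in at most $2(e_k+1/k)B$ blocks. A greedy coloring needs at most $2^{B+2(e_k+1/k)m}$ colors, so the check string has $o(n)$ bits. By Hoeffding's inequality, $D$ misdecodes more than $(e_k+1/k)B$ blocks with probability at most $e^{-2B/k^2}$. Otherwise it recovers $J$. Hence $P_e\le\varepsilon_n$ for all strategies.

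Let $A$ be the record consisting of the short reports (if used), the scores and the check string. A short report has $O(t2^q\log q)=n^{1/2+o(1)}$ bits, so $A$ has $c_A=o(n)$ bits. We set
$$\Delta=\delta+c_A+3g+\log(m+1)+2=o(n).$$
The short version therefore has zero-rate control.

### B. Equilibrium Analysis

We include an SU's coins in its observation $Z$. Define the surprisal and its capped version by
$$h^\circ=-\log P_{J|Z}(J\mid Z),\qquad h=\min\{m,h^\circ\}.$$
Since $\Pr(h^\circ>m+y)\le2^{-y}$, we have $\mathbb Eh\ge H(J\mid Z)-2$.

Call $Z$ *separable* if $J_1,\dots,J_B$ are conditionally independent given $Z$. This holds whenever the observation of each block depends only on that block and on what the SU has seen before, because the likelihood then factors over blocks. Examples are receivers with any number of antennas, fading known to the SU, and half duplex schedules that adapt to past observations.

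**In the rest of this section, observations are separable if short reports are used, and arbitrary if long reports are used.**

The first lemma shows that an SU cannot overstate its knowledge, and that it can remove any understatement with essentially no risk to its score.

**Lemma 2.** *Each of the following holds except with probability $O(2^{-g})$.*

1. *Under any reporting rule, $u\ge h-\delta$.*
2. *Under the honest rule defined in the proof, $u\le h+\delta$.*
3. *Every rule has a modification whose score $u'$ satisfies $u'\le\min\{u,h+\delta\}$.*

*Proof.* Consider long reports first. The honest report is $Q=P_{J|Z}$, which gives $x\le h^\circ+1$ and proves 2). Any report satisfies $\mathbb E[Q(J)/P_{J|Z}(J\mid Z)]\le1$. By Markov's inequality, $x\ge h^\circ-g$ except with probability $2^{-g}$. This proves 1).

For 3), report
$$Q'=(1-2^{-g})Q+2^{-g}P_{J|Z}.$$
Then $x'\le h^\circ+g+1$ and $x'\le x+2^{1-g}$. Since $\omega$ is uniform, $u'>u$ has probability at most $2^{1-g}$.

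Now consider short reports. Let $P_j$ be the law of $J_j$ given $Z$. The honest lengths are
$$\lambda_j^*(\sigma)=1+\min\{q,\lceil-\log P_j(\sigma)\rceil\}.$$
They are valid because $2^{-\lambda_j^*(\sigma)}\le\frac12(2^{-q}+P_j(\sigma))$.

Let $\Sigma=\sum_{j=1}^B\lambda_j^*(J_j)$. By separability, $h^\circ=-\sum_j\log P_j(J_j)$. Hence $\Sigma\le h^\circ+2B$ and $\mathbb E\,2^{h^\circ-\Sigma}\le1$. It follows that $|\Sigma-h^\circ|\le2B$ except with probability $2^{-B}$.

For a given rule, write $\bar x=\mathbb E[x\mid Z,\mathcal T]$, and mark the honest rule by a star. By Hoeffding's inequality, each of
$$|\Sigma-\mathbb E[\Sigma\mid Z]|,\qquad|\bar x^*-\mathbb E[\Sigma\mid Z]|,\qquad|x-\bar x|,\qquad|x^*-\bar x^*|$$
is at most $B$, except with probability $2e^{-2t/q^2}=O(2^{-g})$. The second bound uses the sampling of $\mathcal T$, and the others use separability. On these events, $|\bar x^*-h^\circ|\le4B$. Thus $x^*\le h^\circ+5B$, which proves 2).

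By Kraft's inequality, any valid $\lambda_j$ has mean at least $H(P_j)$ under $P_j$. The mean of $\lambda_j^*$ is at most $H(P_j)+2$. So $\bar x\ge\bar x^*-2B$, and $x\ge h^\circ-7B$. This proves 1).

For 3), switch to the honest report exactly when $\bar x>\bar x^*+2B$. The SU can test this condition from $(Z,\mathcal T)$. If it switches, then $x'=x^*\le\bar x^*+B<\bar x-B\le x$. If it does not, then $x'=x\le\bar x^*+3B$. In both cases, $x'\le\min\{x,h^\circ+7B\}$. ∎

The next lemma shows that only understated knowledge can leak.

**Lemma 3.** *For any reports, the leakage to a party with observation $Z$ and capped surprisal $h$ satisfies*
$$\Lambda\le\mathbb E\big[nR(\mathbf u/n)-h-\delta\big]^++\varepsilon_n.$$

*Proof.* Add $\mathcal T$ to $Z$, which leaves $h$ unchanged. Reveal $A'=(A,\lfloor h\rfloor)$ to the party, which can only increase the leakage. The variable $A'$ determines $L$ and the payments, and takes at most $(m+1)2^{c_A}$ values.

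Given $Z$, the values of $A'$ with probability below $2^{-g-c_A}/(m+1)$ have total probability at most $2^{-g}$. They contribute at most $m2^{-g}$ to $\Lambda$. Given $Z$ and any other value of $A'$, every value of $J$ has probability at most
$$(m+1)\,2^{-\lfloor h\rfloor+g+c_A}.$$
Put
$$\ell=\min\Big\{L,\ \big[\big\lfloor\lfloor h\rfloor-3g-c_A-\log(m+1)\big\rfloor\big]^+\Big\}.$$
The seed is independent of $(J,Z,A')$. By Lemma 1 and the continuity of entropy in total variation, the first $\ell$ key bits have entropy at least $\ell-\varepsilon_n$ given the seed. The conditional leakage is therefore at most $L-\ell+\varepsilon_n$.

If $L=0$, then $L-\ell=0$. Otherwise $L+\Delta\le nR(\mathbf u/n)$, and the definition of $\Delta$ gives $L-\ell\le[L+\Delta-h-\delta]^+$. Averaging completes the proof. ∎

We can now relate secrecy to rationality.

**Theorem 1.** *Suppose that SU $i$ has utility (2), and that either $Z_i$ is separable or long reports are used. Whatever the other SUs observe and report, the following hold.*

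1. *Every reporting rule of SU $i$ satisfies*
$$\eta\Lambda_i+\eta^2\,\mathbb E[u_i-h_i-\delta]^+\le\rho_i+\varepsilon_n.\tag{5}$$
*In particular, every best response has $\Lambda_i\le\varepsilon_n/\eta\to0$.*
2. *The honest rule has $\Lambda_i\le\varepsilon_n$ and $\rho_i=O(\eta^3n)$.*

*Proof.* Drop the index $i$. Reports are simultaneous, so $\theta$ does not change when SU $i$ changes its report. Its payment is $f(u)$, where
$$f(y)=(v+\eta)[\theta-y]^++\eta^2(m-y)$$
is decreasing and $(v+2)$-Lipschitz. Since $[\theta-y]^+=\theta-\min\{\theta,y\}$, we have
$$f(y)-f(u)\ge(v+\eta)\big[\min\{\theta,u\}-h-\delta\big]^++\eta^2[u-h-\delta]^+\tag{6}$$
whenever $y\le\min\{u,h+\delta\}$. Also, $nR(\mathbf u/n)\le\min\{\theta,u\}$, so Lemma 3 gives
$$\Lambda\le\mathbb E\big[\min\{\theta,u\}-h-\delta\big]^++\varepsilon_n.\tag{7}$$

Let the SU deviate to the modification in part 3 of Lemma 2. Payments are $O(n)$, so the exceptional event changes expectations by at most $\varepsilon_n$. By (6) and (7), the expected payment rises by at least
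$$(v+\eta)\Lambda+\eta^2\,\mathbb E[u-h-\delta]^+-\varepsilon_n.$$
By (2), the gain $G$ falls by at most $v\Lambda$. The net increase is at most $\rho$, which proves (5).

For the honest rule, part 2 of Lemma 2 and (7) give $\Lambda\le\varepsilon_n$. Its utility is at least $\mathbb Ef(h+\delta)-\varepsilon_n$. By (6), (7) and part 1 of Lemma 2, any rule has utility at most
$$\mathbb Ef(\min\{u,h+\delta\})+\varepsilon_n\le\mathbb Ef(h-\delta)+\varepsilon_n.$$
The difference is at most $2(v+2)\delta+\varepsilon_n=O(\eta^3n)$. ∎

**Remark 1.** The deviation used for (5) changes only the report. Hence (5) remains true when an SU also chooses how and when to listen, at any cost in energy or lost airtime.

The second-price rule has two further properties. Its rate and cost guarantees do not rely on rationality, and it does not need to know which SUs collude.

**Proposition 1.** *Under the rule (3), the following hold.*

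1. *For any reports, with probability $1-O(2^{-g})$,*
$$L\ge\min\{nr,\min_ih_i\}-o(n),\qquad\sum_i\pi_i\le v\big[nr-\min_ih_i\big]^++o(n).$$
2. *Suppose that two or more SUs pool their observations and payments. Assume that their total gain lies between $0$ and $v$ times their joint leakage $\Lambda$, and that the pooled observation is separable if short reports are used. If their joint regret is $\rho$, then $\Lambda\le\rho/\eta+O(\eta n)$.*

*Proof.* Only a unique lowest scorer can receive the first term of (4). So part 1 follows from part 1 of Lemma 2.

For part 2, let $h$ be the capped surprisal of the pooled observation, and let $u$ be the lowest score in the coalition. Let $\theta$ be the minimum of $nr$, $m$ and the outsiders' scores. The coalition is paid at most $(v+\eta)[\theta-u]^++N\eta^2m$, and (7) holds for it.

Suppose that one member instead reports honestly from the pooled observation, while the others stay silent. The coalition is then paid at least $(v+\eta)[\theta-h-\delta]^+$, except with probability $O(2^{-g})$. With the same exception, $u\ge h-\delta$, and therefore
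$$[\theta-h-\delta]^+-[\theta-u]^+\ge\big[\min\{\theta,u\}-h-\delta\big]^+-2\delta.$$
Hence $\rho\ge\eta\Lambda-2(v+1)\delta-N\eta^2m-\varepsilon_n$, which gives the claim. ∎

For one SU and $r=C_0$, the PU obtains at least $nC_0-I(J;Z)-o(n)$ key bits on average and pays at most $vI(J;Z)+o(n)$. For example, let a half duplex SU with gain $b$ listen to an adaptively chosen set of blocks, of expected fraction $1-\alpha$. The chain rule gives $I(J;Z)\le(1-\alpha)nC(bP)$. The PU thus attains the rate $C(aP)-(1-\alpha)C(bP)$ used in [1], without knowing $\alpha$ or $b$.

## IV. Hidden Gaussian Eavesdropper Channels

We now show that no protocol with zero-rate control is cheaper. In this section and the next, the model is Gaussian and $G_i=v\Lambda_i$. We write $b=(b_1,\dots,b_N)$ and $s_i=S(b_i)$.

**Definition 3.** A rate function $R(b)$ and payment functions $T_i(b)$ are *achievable* if there are protocols with zero-rate control, and strategies depending only on each SU's own gain, such that for every $b$ and $i$,
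$$P_e\to0,\quad\Lambda_i=o(n),\quad\rho_i=o(n),\quad\frac{\mathbb EL}n\to R(b),\quad\limsup_n\frac{\mathbb E\pi_i}n\le T_i(b).$$

Control messages can make the input depend on past noise, so (1) does not apply directly. The following lemma removes this difficulty.

**Lemma 4.** *Consider any protocol whose transcript takes at most $2^c$ values, where $1\le c\le n$. For any strategies,*
$$\Lambda_i\ge\mathbb E[L-ns_i]^+-O\big(\sqrt{nc}+nP_e\big).$$
*The constant depends only on $a$, $P$ and the bound on $L/n$. The gains of the other SUs may be random.*

*Proof.* If $b_i\le a$, put $Z=Z_i$. Otherwise, scale $Z_i$ and add independent noise to obtain an observation $Z$ with gain $a$. In both cases $Z$ is a Gaussian observation with gain at most $a$ and secrecy capacity $s_i$. Moreover,
$$H(K\mid V_i)\le H(K\mid Z)\le H(K\mid Z,M)+c.\tag{8}$$

Fix a transcript value $\mu$, let $d=-\ln\Pr(M=\mu)$, and condition on $M=\mu$. Now $L$ is constant, and $X$ and $K$ are functions of $U$. Before conditioning, $W$ was standard Gaussian and independent of $U$. Conditioning multiplies densities by at most $e^d$. By the chain rule, the divergence of the law of $W$ given $U$ from the standard Gaussian is at most $d$ nats on average.

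Apply Talagrand's inequality for each value of $U$. This gives a standard Gaussian $\tilde W$, independent of $U$, with $\mathbb E\|W-\tilde W\|^2\le2d$. Put $\tilde Y=\sqrt aX+\tilde W$.

Let $p(\cdot\mid K)$ be the density of $\tilde Y$ given $K$. It is a mixture of standard Gaussians whose centers have norm at most $\sqrt{naP}$. Hence $\|\nabla\ln p(y\mid K)\|\le\|y\|+\sqrt{naP}$. Integrating along the segment from $\tilde Y$ to $Y$ and applying the Cauchy–Schwarz inequality gives
$$\big|\mathbb E\ln p(Y\mid K)-\mathbb E\ln p(\tilde Y\mid K)\big|\le\mathbb E\Big[\big(\|\tilde Y\|+\|Y-\tilde Y\|+\sqrt{naP}\big)\|Y-\tilde Y\|\Big]=O(\sqrt{nd}+d).$$

In nats, the differential entropy of $\tilde Y$ given $K$ is $-\mathbb E\ln p(\tilde Y\mid K)$. That of $Y$ given $K$ is $-\mathbb E\ln p(Y\mid K)$ minus the divergence of the law of $(K,Y)$ from that of $(K,\tilde Y)$. By data processing, this divergence lies in $[0,d]$. So the two entropies differ by $O(\sqrt{nd}+d)$. The same argument applies with $K$ replaced by a constant. Therefore
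$$|I(K;Y)-I(K;\tilde Y)|=O(\sqrt{nd}+d).$$

The same estimate holds for $Z$ and a corresponding $\tilde Z$. Inequality (1) applies to $\tilde Y$ and $\tilde Z$. Together with $H(K)\le L$, it yields
$$H(K\mid Z,M=\mu)\le\min\{L,ns_i\}+H(K\mid Y,M=\mu)+O(\sqrt{nd}+d).$$

Now average over $\mu$. The mean of $d$ is at most $c\ln2$, so the last term averages to $O(\sqrt{nc})$. Fano's inequality gives $H(K\mid Y,M)\le1+O(nP_e)$. Substituting into (8) completes the proof. ∎

**Theorem 2.** *In the Gaussian model with $G_i=v\Lambda_i$, every achievable $(R,T)$ satisfies, for all $b$ and $i$,*
$$R(b)\le s_i,\qquad T_i(b)\ge v\Big[\sup_{b_i'}R(b_i',b_{-i})-s_i\Big]^+.\tag{9}$$
*Conversely, suppose that $R\ge0$ is a continuous function of $(s_1,\dots,s_N)$ and that (9) holds. Then the bounty protocol with short reports achieves $(R,T)$. Moreover, every sequence of profiles with regrets $o(\eta^2n)$ has leakage $o(n)$, limiting rate $R(b)$, and limiting payments equal to the bound in (9).*

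*Proof.* Suppose $(R,T)$ is achievable. Lemma 4 and $\Lambda_i=o(n)$ give $R(b)\le s_i$.

If $b_i'\ge b_i$, then $R(b_i',b_{-i})\le S(b_i')\le s_i$. Such gains contribute nothing to the payment bound.

If $b_i'<b_i$, SU $i$ can scale its signal and add noise to simulate the gain $b_i'$. It can follow the strategy prescribed for $b_i'$ while keeping its true signal. The transcript, the key and the destination's estimate then have the same law as in the state $(b_i',b_{-i})$. By Lemma 4 and Jensen's inequality, this deviation has utility at least
$$vn[R(b_i',b_{-i})-s_i]^+-o(n).$$
The prescribed strategy has utility at most $nT_i(b)+o(n)$ and regret $o(n)$. This proves (9).

For achievability, use $R$ as the rate rule. The surprisal $h_i^\circ$ is a sum of $B$ independent, identically distributed block surprisals, each with second moment $O(q^2)$. Their mean is the equivocation of one block. It is at least $[q-kC(b_iP)]^+$. By (1) and Fano's inequality, it is at most $ks_i+1+e_kq$. Chebyshev's inequality now gives $h_i^\circ/n\to s_i$ in probability. Since $m/n\to C_0\ge s_i$, the same holds for $h_i/n$.

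Take any profiles with regrets $o(\eta^2n)$. By Theorem 1, honest play is an example. Inequality (5) gives $\Lambda_i=o(n)$. Together with part 1 of Lemma 2, it also gives $u_i/n\to s_i$ in probability. The functions $R$ and $\bar R_i$ are continuous and bounded. Hence $\mathbb EL/n\to R(s)$ and $\mathbb E\pi_i/n\to v[\bar R_i(s_{-i})-s_i]^+$. ∎

Take $R=\min_is_i$, the capacity with known gains. With one SU, its price is exactly $v\min\{C(bP),C(aP)\}$. With several SUs whose two largest gains satisfy $b_{(2)}\le b_{(1)}\le a$, the total price is
$$v\big[C(b_{(1)}P)-C(b_{(2)}P)\big].$$
An eavesdropper therefore earns only its advantage over its nearest rival. When $v=0$, as in [1], the known-gain capacity is attained with payments of vanishing rate.

**Corollary 1.** *In the setting of Theorem 2, let $v>0$ and require $\sum_iT_i(b)\le\tau$ for all $b$. The largest achievable rate is*
$$\min\Big\{\frac\tau v,\ \big[C(aP)-C(P\max_ib_i)\big]^+\Big\},$$
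*and one sequence of protocols attains it for all $b$ simultaneously.*

*Proof.* Apply (9) in the state $(a,b_{-i})$, where $s_i=0$. It gives $vR(b)\le\tau$. For achievability, use (3) with $r=\min\{C_0,\tau/v\}$. Its total limiting payment is at most $vr$. ∎

The formula connects the zero rate of the compound channel, at $\tau=0$, with the classical secrecy capacity, reached for all gains once $\tau\ge vC_0$.

**Remark 2.** In the Gaussian model, keys can be replaced by uniform confidential messages. The converse already covers messages, since they can be part of $U$.

For achievability, the blocks are independent and identically distributed, and the rules constructed in Lemma 2 use only the sampled blocks. We may therefore take $\mathcal T$ to be the first $t$ blocks and collect the reports right after them. The PU then knows $L$. It draws the seed, and samples the remaining blocks conditionally on $K$ being its $L$-bit message. If $L>0$, then $L+2g\le m-tq$. By Lemma 1, this sampling changes the joint law by at most $2^{-g}$ in total variation. Payments are unchanged, and errors and leakages change by at most $\varepsilon_n$.

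## V. Multiple-User Stackelberg Game

### A. Equilibrium Analysis

We return to the Bayesian question raised in [1]. The gains are now independent random variables with arbitrary known laws, and each SU knows only its own gain. One unit of payment costs the PU $\kappa>0$ secret bits, so its payoff is
$$\frac1n\,\mathbb E\Big[L-\kappa\sum_i\pi_i\Big].$$
The power is fixed before play, so the power cost of [1] is a constant and is omitted.

Leakage and regret are now computed given only the SU's own gain. A sequence of protocols and strategies is *admissible* if it has zero-rate control and, on average over the prior, $P_e\to0$, $\Lambda_i=o(n)$ and $\rho_i=o(n)$. Incentives need no longer hold state by state, so the payment bound in (9) does not apply directly.

Let $F_i(x)=\Pr(S(b_i)\le x)$ and $\Pi(x)=\prod_i(1-F_i(x))$. Where $\Pi(x)>0$, define
$$\phi(x)=1-\kappa v\sum_{i=1}^N\frac{F_i(x)}{1-F_i(x)}.$$
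Set $\phi(x)=-\infty$ elsewhere. This function is nonincreasing for every prior.

**Theorem 3.** *In the Gaussian model with independent gains and $G_i=v\Lambda_i$, the largest limiting payoff of an admissible sequence is*
$$U^*=\int_0^{C_0}[\phi(x)]^+\,\Pi(x)\,dx.$$
*It is attained by the second-price bounty (3) with reserve $r^*=\sup\{x\ge0:\phi(x)>0\}$, where $r^*=0$ if this set is empty.*

*Proof.* By Theorem 1, honest play under (3) is admissible. By Theorem 2 and bounded convergence, its payoff tends to
$$\mathbb E\min\{r,\min_is_i\}-\kappa v\sum_i\mathbb E\Big[\min\{r,\min_{l\ne i}s_l\}-s_i\Big]^+=\int_0^r\Big(\Pi-\kappa v\sum_iF_i\prod_{l\ne i}(1-F_l)\Big)dx.$$
At $r=r^*$ this equals $U^*$.

For the converse, fix an admissible sequence and a user $i$. In the rest of the proof, $b$ and $b'$ denote values of $b_i$. Put
$$\bar\pi(b)=\tfrac1n\mathbb E[\pi_i\mid b_i=b],\qquad p(b,x)=\Pr(L>nx\mid b_i=b),\qquad\bar p(x)=\Pr(L>nx).$$

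We apply Lemma 4 twice: to the prescribed play, and to the deviation in which gain $b$ imitates a smaller gain $b'$. By independence of the gains, the imitator receives $\bar\pi(b')$ and produces the same law of $L$ as gain $b'$. We obtain a function $e\ge0$ with $\mathbb Ee(b_i)\to0$, which collects the normalized regrets, leakages and error terms, such that
$$\int_{S(b)}^\infty p(b,x)\,dx\le e(b),\tag{10}$$
and, whenever $S(b')>S(b)$,
$$\bar\pi(b)\ge\bar\pi(b')+v\int_{S(b)}^{S(b')}p(b',x)\,dx-e(b)-e(b').\tag{11}$$

We sum (11) along a random chain. Fix an integer $\ell$, draw independent copies $b^0,\dots,b^\ell$ of $b_i$, and put $s^j=S(b^j)$. Call $j$ a *record* if $s^j$ exceeds all earlier values, counting $0$ as a record. Apply (11) to each pair of consecutive records, and use $\bar\pi\ge0$ at the last one. A point $x$ lies in the interval of integration that ends at index $j$ exactly when $s^0,\dots,s^{j-1}\le x<s^j$. Hence
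$$\bar\pi(b^0)\ge v\sum_{j=1}^\ell\int_0^\infty\mathbf 1\{s^0,\dots,s^{j-1}\le x<s^j\}\,p(b^j,x)\,dx-2\sum_{j=0}^\ell e(b^j).$$

Take expectations. The event $s^0,\dots,s^{j-1}\le x$ has probability $F_i(x)^j$ and is independent of $b^j$. By (10), dropping the condition $x<s^j$ changes each expected integral by at most $\mathbb Ee(b_i)$. For fixed $\ell$, we get
$$\frac{\mathbb E\pi_i}n\ge v\int_0^\infty\bar p(x)\sum_{j=1}^\ell F_i(x)^j\,dx-o(1).$$

Let $\phi_\ell=1-\kappa v\sum_i\sum_{j=1}^\ell F_i^j$. Since $\mathbb EL/n=\int_0^\infty\bar p\,dx$, the PU's payoff is at most $\int_0^\infty\bar p\,[\phi_\ell]^+dx+o(1)$. Next,
$$\bar p(x)\le\Pi(x)+\sum_i\Pr(s_i\le x<L/n),$$
and by (10) the sum on the right has integral $o(1)$. Since $[\phi_\ell]^+\le1$, the upper limit of the payoff is at most $\int_0^{C_0}[\phi_\ell]^+\Pi\,dx$. As $\ell\to\infty$, $\phi_\ell\to\phi$ wherever $\Pi>0$. Dominated convergence gives the bound $U^*$. ∎

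### B. The Case of Rayleigh Gains

Let each gain be exponential with mean $\bar b$, as in [1]. For $0<b\le a$, we have $F_i(S(b))=e^{-b/\bar b}$. Thus $\phi(S(b))>0$ exactly when $b$ exceeds
$$b^*=\bar b\,\ln(1+\kappa vN),$$
and the optimal reserve is
$$r^*=\big[C(aP)-C(b^*P)\big]^+.$$

The PU should therefore code against the gain $b^*$, which depends on neither $a$ nor $P$. It should lower its rate only when an SU demonstrates a larger gain, and then pay the strongest SU the second-price bounty. Its optimal payoff is positive if and only if $b^*<a$.

As a numerical example, take $a=3$, $\bar b=0.7$, $P=5$, $N=1$ and $\kappa v=1$. Then $C_0=2$, $b^*\approx0.485$ and $r^*\approx1.11$ bits per channel use. The PU attains the rate $\min\{r^*,S(b)\}$ with vanishing leakage for every realized $b$.

## VI. Conclusion

We showed that, against rational eavesdroppers who can be rewarded, knowledge of the eavesdropper channel can be replaced by a bound on the value of a leaked bit. A bounty for predicting the transmitted bits makes leakage vanish at every equilibrium. For Gaussian eavesdroppers who value each bit at exactly $v$, no protocol with zero-rate control attains the same continuous rate function with smaller payments. With independent gains, a second-price bounty with a reserve is the PU's optimal commitment in this class.

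The secrecy guarantee does not cover an eavesdropper who cannot be paid or who values a bit above $v$. The results are asymptotic, and we did not optimize the slowly decaying overhead terms. Jamming, report-dependent power, and repeated play, in which SUs might collude tacitly, remain open.

## References

[1] K. Khalil and E. Ekici, "Spectrum access through threats in cognitive radio networks," arXiv:1211.4053, 2012.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, "Compound wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.

[5] P. K. Gopala, L. Lai, and H. El Gamal, "On the secrecy capacity of fading channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] X. He and A. Yener, "MIMO wiretap channels with unknown and varying eavesdropper channel states," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

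[7] M. Tahmasbi, M. R. Bloch, and A. Yener, "Learning an adversary's actions for secret communication," arXiv:1807.08670, 2018.

[8] N. C. Luong, D. T. Hoang, P. Wang, D. Niyato, and Z. Han, "Applications of economic and pricing models for wireless network security: A survey," arXiv:1707.07846, 2017.

[9] Y.-Y. Ma and B.-Y. Wang, "Improving the secrecy rate by turning foes to allies: An auction scheme," *Chin. Phys. B*, vol. 24, 090209, 2015.

[10] J. Halpern and V. Teague, "Rational secret sharing and multiparty computation," in *Proc. ACM STOC*, 2004.

[11] S. Dziembowski, S. Faust, T. Lizurej, and M. Mielniczuk, "Secret sharing with snitching," in *Proc. ACM CCS*, 2024.

[12] J. R. Green and J.-J. Laffont, "Partially verifiable information and mechanism design," *Rev. Econ. Stud.*, vol. 53, 1986.

[13] D. Bergemann, A. Koh, and S. Morris, "Mechanism design for alignment and control," arXiv:2609.01595, 2026.

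[14] I. J. Good, "Rational decisions," *J. Roy. Statist. Soc. B*, vol. 14, 1952.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[17] M. Hayashi, H. Tyagi, and S. Watanabe, "Secret key agreement: General capacity and second-order asymptotics," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[18] W. Vickrey, "Counterspeculation, auctions, and competitive sealed tenders," *J. Finance*, vol. 16, 1961.

[19] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[20] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, 1987.

[21] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

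[22] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[24] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[25] S. P. Vadhan, "Pseudorandomness," *Found. Trends Theor. Comput. Sci.*, vol. 7, 2012.

[26] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.
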